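# Bounded Capacities and the Price of Unknown Smoothness in Budget-Limited Crowdsensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-aware worker selection learns how sensing ability depends on context, and its guarantees require the smoothness of this dependence as an input. When workers have unlimited capacities, not knowing the smoothness is known to cost a polynomial factor in regret. We determine this cost, up to polylogarithmic factors, when capacities are bounded. The answer is an explicit function of the budget and of the workers' contexts and capacities, and it covers every order of Hölder smoothness. The upper bound holds for every pool of workers and is attained by a polynomial-time algorithm, *Audited Context-aware Worker Selection* (ACWS). The matching lower bound holds for every equal-cost pool that contains two separated groups, each able to absorb the budget. In particular, if the total capacity is $C$, unknown smoothness costs only logarithmic factors and an additive $\sqrt C$. On evenly spread pools, adaptation is free exactly when $C$ is at most the square of the smallest minimax regret sought.

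**Index Terms.** Multi-armed bandits, worker selection, crowdsensing, adaptation

## 1 Introduction

A crowdsensing requester pays workers to collect data. Its budget $B$ is often too small to try every worker, and each worker can supply only a few samples. Abilities must therefore be inferred from context, such as location or device type.

Li et al. [1] formulate this problem with contexts in $[0,1]^M$ and abilities that are Hölder with exponent $\alpha$. Their CAWS algorithm learns on a grid whose granularity is computed from $\alpha$. Gaucher [2] studies a related problem with unit capacities and Lipschitz-type rewards. However, a requester does not know $\alpha$. On real data, [1] chooses it by rerunning the experiment for several values, which cannot be done with a single budget.

Bandit theory suggests that this difficulty is unavoidable. Locatelli and Carpentier [3] prove that no continuum-armed algorithm is minimax optimal for two exponents at once, and Hadiji [4] finds the resulting polynomial cost. Their hard instances hide a tiny good region on which the optimum spends its whole budget. With bounded capacities, a tiny region may be unable to absorb that budget. We therefore ask: *given a pool of workers with bounded capacities and a limited budget, what does it cost not to know how smoothly ability depends on context?*

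We answer this question pool by pool. For a massive, evenly spread pool with total capacity $C$, the best attainable regret profiles are

$$
R+B^{\frac{\alpha+M}{2\alpha+M}}+\min\Big\{\frac CR,\;BR^{-\frac{\alpha}{\alpha+M}}\Big\},\tag{1}
$$

where the requester chooses $R$ and the bound holds for all $\alpha$ simultaneously. The middle term is the minimax regret for known $\alpha$. The term $C/R$ is the effect of bounded capacities. Overlooked good workers matter only if they can absorb a good part of the budget. They then make up roughly a $B/C$ fraction of the pool, so random inspections meet them however rough the ability function is. One successful inspection is enough to discard a wrong model.

Our contributions are as follows.

- We propose ACWS and prove that it competes with the best of any given family of piecewise linear models, for arbitrary contexts, costs and capacities.
- We prove matching lower bounds on individual pools. Under equal costs and a mild spread condition, every algorithm is dominated by ACWS with a single value of $R$, at all smoothness levels and up to polylogarithmic factors.
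- We find the total capacity at which adaptation stops being free. For $\alpha\le1$, it is $B^{(2M+2)/(M+2)}$.

Sec. 2 gives the model, Sec. 3 the algorithm and Sec. 4 its analysis. We review related work in Sec. 5 and conclude in Sec. 6.

## 2 System Model and Problem Description

### 2.1 System Model

We use the model of [1]. Worker $i\in\{1,\dots,N\}$ has a known context $\phi_i\in[0,1]^M$, a known cost $c_i\in[1,\bar c]$ and a known integer capacity $\tau_i\ge1$. Each selection of worker $i$ costs $c_i$ and returns an independent reward in $[0,1]$ with unknown mean $\mu_i$.

We view worker $i$ as $\tau_i$ *slots* of *density* $\mu_i/c_i$. A worker is *available* while it has an unused slot. For a set $Q$ of workers, let $\tau(Q)=\sum_{i\in Q}\tau_i$, and let $C$ be the total capacity. The budget $B$ is an integer with $B\ge16\bar c$. We assume that the slots cost more than $B$ in total, since otherwise all of them can be selected.

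### 2.2 Problem Description

The benchmark is the fractional knapsack optimum

$$
\mathrm{OPT}=\max\Big\{\sum_i\mu_ix_i:\ \sum_ic_ix_i\le B,\ 0\le x_i\le\tau_i\Big\}.
$$

The regret of an algorithm is $\mathrm{OPT}$ minus its expected revenue. This is at least the regret defined in [1].

A candidate model is described by a *layout* $P$. This is a partition of the workers into *cells*, together with a feature vector $z_i\in\mathbb R^q$, $\|z_i\|\le1$, for each worker. Its unknown *misfit* and its known *truncated capacity* are

$$
\varepsilon(P)=\max_{Q\in P}\ \min_{\|\theta\|\le B}\ \max_{i\in Q}|\mu_i-\langle\theta,z_i\rangle|,
\qquad
\Gamma_P(n)=\sum_{Q\in P}\min\{\tau(Q),n\}.
$$

For example, the hypercubes of CAWS with $z_i=1$ form a layout. The requester is given $J$ layouts and does not know which of them fit.

## 3 Algorithm

ACWS trusts one model at a time and selects optimistically under it. The model thereby claims that no worker under consideration has density above a certain *price*. Finer models are occasionally allowed to challenge this claim on one random cell. When the claim is refuted, ACWS moves to the next model. A parameter $R\ge1$ controls how much is spent on these audits.

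Put

$$
\ell=\lceil7\ln(JB)\rceil,\qquad \Lambda=q\ell,\qquad \omega=4\sqrt\Lambda,\qquad m_\delta=6\Lambda/\delta^2 .
$$

A *tolerance* is a number $\delta=2^{-k}\ge1/B$ with integer $k\ge0$. There are at most $\ell$ tolerances. A pair $(P,\delta)$ is *valid* if $\varepsilon(P)\le\delta$.

**Estimates.** Each pair $(P,\delta)$ keeps one estimator for each cell $Q\in P$. From its stored samples $(z,r)$, the estimator computes

$$
V=B^{-2}I+\sum zz^\top,\qquad \hat\theta=V^{-1}\sum zr,\qquad \sigma(i)=\|z_i\|_{V^{-1}}.
$$

Whenever a worker $i\in Q$ is selected, the sample is stored if $\sigma(i)\ge\delta$. The confidence bounds $\underline\mu(i)$ and $\overline\mu(i)$ are $\langle\hat\theta,z_i\rangle\mp\omega\max\{\sigma(i),\delta\}$, clipped to $[0,1]$. Quantities attached to a selection are always evaluated just before it.

**Structure.** Algorithm 1 consists of phases, each phase of epochs, and each epoch of rounds. In a phase that starts with residual budget $b$, a pair is *admissible* if

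$$
\delta\ge R/b\qquad\text{and}\qquad \Gamma_P(\delta^{-2})\le b/(16\bar c).
$$

Each round has a price $p$. Worker $i$ is *promising* for $(P,\delta)$ if that pair's upper bound satisfies $\overline\mu(i)\ge pc_i+3\omega\delta$.

**Tests.** Two tests are applied after every selection.

1. *Shortfall.* The regular selections of an epoch form one *run*, and each audit forms a run of its own. A run with $n$ selections *fails* if $\sum(\underline\mu(i)-r)>\sqrt{\ell n}$, where the bounds belong to the pair directing the run.
2. *Surplus.* The estimator of $(P,\delta,Q)$ *bets* on a selection of $i\in Q$ if its bound satisfies $\underline\mu(i)\ge pc_i+\delta$. It raises an *alarm* if its $n$ bets in the current epoch satisfy $\sum(r-pc_i)>\sqrt{\ell n}$.

An epoch ends immediately when its regular run fails or an alarm is raised. A phase, together with its current epoch, ends immediately when the residual budget is at most $b/2$.

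**Algorithm 1: ACWS.** While the residual budget is at least $16\bar c$, run the following phase.

1. Let $b$ be the residual budget. List the admissible pairs in order of increasing tolerance.
2. For each listed pair $(P_0,\delta_0)$ in turn, run an epoch. Let $W$ be the union of the cells $Q\in P_0$ with $\tau(Q)\ge\delta_0^{-2}$, and repeat the following round.
   - Using $(P_0,\delta_0)$, let $p$ be the maximum of $\overline\mu(i)/c_i$ over the available $i\in W$.
   - Draw $(P,\delta)$ uniformly from all pairs with $\delta\ge R/b$. Draw $Q\in P$ with probability $\min\{\tau(Q),B\}/\Gamma_P(B)$. Toss a coin with heads probability $R\delta/b$.
   - Select once a worker attaining $p$. This is a *regular* selection.
   - If the coin shows heads, call Algorithm 2.
3. If the list is exhausted, select arbitrary available workers until the phase ends.

**Algorithm 2: Audit of $(P,\delta,Q)$ at price $p$.** Repeatedly select an available worker in $Q\cap W$ who is promising for $(P,\delta)$. Stop when there is no such worker, when the run fails, or after $m_\delta$ selections.

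Every selection is affordable, because the residual budget exceeds $b/2\ge\bar c$ when it is made. We show in (5) that $W$ always contains an available worker. The running time is polynomial in $N$, $B$, $J$ and $q$.

## 4 Analysis

We use the standard extension of the Hölder condition to all orders.

**Assumption 1 (Hölder condition).** We have $\mu_i=f(\phi_i)$ for some $f\in\mathcal H(\alpha,L)$. With $k=\lceil\alpha\rceil-1$, this class consists of the functions $f:[0,1]^M\to[0,1]$ whose partial derivatives of orders $1,\dots,k$ are bounded by $L$, and whose partial derivatives of order $k$ are $(\alpha-k)$-Hölder with constant $L$.

For $\alpha\le1$, this is the condition of [1]. Given a pool and an algorithm $\mathcal A$, let $\mathrm{Reg}_{\mathcal A}(\alpha)$ be its worst regret under Assumption 1.

Let $P_j$ partition the workers by the grid of side $2^{-j}$, and write $\Gamma_j=\Gamma_{P_j}$. The features of worker $i$ are the $q$ monomials of degree at most $\lceil\log_2B\rceil$ in the offset of $\phi_i$ from the lower corner of its cube, divided by $\sqrt q$. The *grid layouts* are the $P_j$ with $0\le j\le\lceil\log_2^2B\rceil$. They do not depend on $\alpha$ or $L$.

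With $\delta_j=2^{-j\alpha}$, define the *learning cost* and the *search cost* of the pool by

$$
\mathsf L(\alpha)=\max_{j\ge0}\ \delta_j\min\{B,\Gamma_j(\delta_j^{-2})\},
\qquad
\mathsf S_R(\alpha)=\max_{j\ge0}\ \min\Big\{B\delta_j,\frac{\Gamma_j(B)}R\Big\}.\tag{2}
$$

A pool is *$\rho$-spread* if it contains two sets of workers, each of capacity at least $B$, whose contexts are at sup-norm distance at least $\rho$ from each other. A lower bound needs some such condition. For instance, there is nothing to learn if all contexts and costs coincide.

### 4.1 Main Result

Below, $\tilde O$ hides powers of $\ln B$ with exponent depending only on $M$, and constants depending only on $\alpha,\bar\alpha,L,M,\bar c,\rho$. It hides no dependence on $N$ or on the capacities.

**Theorem 1.** *Let $0<\alpha\le\bar\alpha$ and $L>0$.*

*(a) On every pool and for every $R\ge1$, ACWS with the grid layouts satisfies*

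$$
\mathrm{Reg}_{\rm ACWS}(\alpha)=\tilde O\big(R+\mathsf L(\alpha)+\mathsf S_R(\alpha)\big).
$$

*(b) There is $\kappa>0$, depending only on $\alpha,\bar\alpha,L,M,\rho$, such that on every $\rho$-spread pool with unit costs, every algorithm $\mathcal A$ satisfies*

$$
\mathrm{Reg}_{\mathcal A}(\alpha)\ge\kappa\,\mathsf L(\alpha)/\ln B .
$$

*If $\mathrm{Reg}_{\mathcal A}(\alpha')\le R$ for some $\alpha'\in(0,\bar\alpha]$, then also*

$$
\mathrm{Reg}_{\mathcal A}(\alpha)\ge\kappa\,\mathsf S_R(\alpha).
$$

*(c) On such a pool, for every algorithm $\mathcal A$ there is one value of $R$ for which $\mathrm{Reg}_{\rm ACWS}(\alpha)=\tilde O(\mathrm{Reg}_{\mathcal A}(\alpha))$ for all $\alpha\in(0,\bar\alpha]$.*

Since $\mathsf S_R(\alpha)\le C/R$, the choice $R=\sqrt C$ needs no tuning and gives regret $\tilde O(\mathsf L(\alpha)+\sqrt C)$ for every $\alpha>0$.

Let $\vartheta(\alpha)=(\alpha+M)/(2\alpha+M)$. A *lattice pool* has one worker at the center of each cube of a dyadic grid of side at most $1/4$, with unit costs, equal capacities, $N\ge B$ and $C\ge4B$.

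**Corollary 1.** *On every pool, the regret of ACWS is at most (1), up to the factors hidden in $\tilde O$. On lattice pools with $C=\Theta(B^s)$, some algorithm has regret $\tilde O(B^{\vartheta(\alpha)})$ for all $\alpha\in(0,\bar\alpha]$ if and only if $s\le2\vartheta(\bar\alpha)$.*

The upper bound follows from a result that makes no smoothness assumption. With $\min\emptyset=\infty$, define

$$
h(\delta)=\min_{P:\ \varepsilon(P)\le\delta}\Big[\delta\,\Gamma_P(\delta^{-2})+\frac{\Gamma_P(B)}R\Big],
\qquad
\Phi=R+\max_{\delta}\min\{B\delta,h(\delta)\},\tag{3}
$$

where $\delta$ ranges over the tolerances.

**Theorem 2.** *For arbitrary abilities and any $J$ layouts, the regret of ACWS is $O(J^2q^2\ln^6(JB)\,\Phi)$, with a constant depending only on $\bar c$. Moreover, each of the layouts $P$, with $K$ cells, satisfies*

$$
\Phi\le R+B\varepsilon(P)+\sqrt{BK}+\min\{C,BK\}/R.\tag{4}
$$

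### 4.2 Detailed Proof

We first prove Theorem 2, and then Theorem 1 and its corollary. The following lemma is proved in the Appendix.

**Lemma 1.** *(i) For every estimator with tolerance $\delta$ and every $a\in[\delta,1]$, at most $\Lambda/a^2$ selections in its cell have $\sigma(i)\ge a$. Any $n$ selections in its cell satisfy*

$$
\sum(\overline\mu(i)-\underline\mu(i))\le2\omega\big(\delta n+2\sqrt{\Lambda n}\big).
$$

*(ii) On an event $\mathcal E$ of probability at least $1-B^{-3}$, the following hold. Every valid pair satisfies $\underline\mu(i)\le\mu_i\le\overline\mu(i)$ for all workers at all times. For every $n$, the first $n$ selections of each run, and the first $n$ bets of each estimator in each epoch, satisfy $|\sum(r-\mu_i)|\le\sqrt{\ell n}$.*

#### 4.2.1 From the knapsack to a threshold

Let $U$ and $U'$ be the fractional optima for the residual slots and budget before and after a selection of worker $i$. The *loss* of this selection is $U-\mu_i-U'$. The losses telescope, and the final residual optimum is below $16\bar c$. Hence the regret is at most $16\bar c$ plus the expected total loss.

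At the start of a round, let $\lambda$ be the largest number such that the unused slots of density at least $\lambda$ cost at least $b/4$ in total. This number exists because the unused slots always cost more than the residual budget. Call these slots *good*. The algorithm does not know $\lambda$.

**Lemma 2.** *The loss of a selection of worker $i$ is at most $c_i$. Within a round, it is at most $(\lambda c_i-\mu_i)_+$.*

*Proof.* Let $b'$ be the residual budget after the selection. By linear programming duality, $U'=\min_{y\ge0}D(y)$, where

$$
D(y)=yb'+\sum_{\text{unused slots}}(\mu-yc)_+ .
$$

For a minimizer $y$, weak duality before the selection gives $U\le U'+yc_i+(\mu_i-yc_i)_+$. So the loss is at most $(yc_i-\mu_i)_+$. All densities are at most $1$, so we may take $y\le1$.

Within a round, the slots of density above $\lambda$ cost less than $b/4\le b'$. Thus $D$ is nondecreasing on $[\lambda,\infty)$, and we may take $y\le\lambda$. ∎

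There are at least $b/(4\bar c)$ good slots. The cells excluded from $W$ hold at most $\Gamma_{P_0}(\delta_0^{-2})\le b/(16\bar c)$ slots. Therefore, at the start of every round,

$$
W\text{ contains at least }3b/(16\bar c)\text{ good slots}.\tag{5}
$$

#### 4.2.2 What the tests guarantee

**Lemma 3.** *The following hold on $\mathcal E$.*

*(i) A run directed by a valid pair never fails. An epoch whose pair $(P_0,\delta_0)$ is valid lasts until the end of the phase.*

*(ii) Let $(P,\delta)$ be valid and $Q\in P$. In any epoch, at most $m_\delta$ selections in $Q$ are promising for $(P,\delta)$. If there are $m_\delta$, the epoch ends with the last of them.*

*(iii) Every run with $n$ selections satisfies*

$$
\sum(pc_i-\mu_i)\le\sum(\overline\mu(i)-\underline\mu(i))+3\sqrt{\ell n}.
$$

*Proof.* (i) For a valid pair, $\sum(\underline\mu(i)-r)\le\sum(\mu_i-r)\le\sqrt{\ell n}$. If $(P_0,\delta_0)$ is valid, every worker selected in a round has $\mu_i\le pc_i$, because it lies in $W$ and was available when $p$ was computed. So every sequence of bets satisfies $\sum(r-pc_i)\le\sum(r-\mu_i)\le\sqrt{\ell n}$, and no alarm is raised.

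(ii) At most $\Lambda/\delta^2$ selections in $Q$ have $\sigma(i)\ge\delta$. Any other promising selection has

$$
\underline\mu(i)\ge\overline\mu(i)-2\omega\delta\ge pc_i+\delta,
$$

so it is a bet. By validity, each bet has $\mu_i-pc_i\ge\delta$. If $n$ bets have raised no alarm, then $n\delta-\sqrt{\ell n}\le\sqrt{\ell n}$, so $n\le4\ell/\delta^2$. Thus, as long as the epoch continues, at most $5\Lambda/\delta^2<m_\delta$ promising selections have been made in $Q$.

(iii) Every selection in a run has $pc_i\le\overline\mu(i)$. Write

$$
\overline\mu(i)-\mu_i=(\overline\mu(i)-\underline\mu(i))+(\underline\mu(i)-r)+(r-\mu_i).
$$

The run had not failed before its last selection, so the second terms sum to at most $\sqrt{\ell n}+1$. The third terms sum to at most $\sqrt{\ell n}$. ∎

#### 4.2.3 Proof of Theorem 2

The complement of $\mathcal E$ contributes at most $B\cdot B^{-3}$ to the regret, so we bound the losses incurred on $\mathcal E$.

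A phase with $b<96\bar c\Lambda\Phi$ has loss at most $b=O(\Lambda\Phi)$ by Lemma 2. In any other phase, let $\delta^*$ be the smallest tolerance that is at least $96\bar c\Lambda\Phi/b$. Then $b\delta^*=O(\Lambda\Phi)$.

Every tolerance $\delta\ge\delta^*$ satisfies $\delta\ge R/b$ and $B\delta>\Phi$. By (3), $h(\delta)\le\Phi$. Hence there is a valid pair $(P^\delta,\delta)$ with

$$
\Gamma_{P^\delta}(B)\le R\Phi,
\qquad
\Gamma_{P^\delta}(m_\delta)\le6\Lambda\,\Gamma_{P^\delta}(\delta^{-2})\le\frac{6\Lambda\Phi}{\delta}\le\frac b{16\bar c}.\tag{6}
$$

In particular, $(P^{\delta^*},\delta^*)$ is valid and admissible. By Lemma 3(i), the list is never exhausted on $\mathcal E$, and every epoch has $\delta_0\le\delta^*$.

Fix the index of a phase and the index of an epoch within it. The epoch has at most $b$ selections. By Lemma 2, the loss of each is at most

$$
(pc_i-\mu_i)+(\mu_i-pc_i)_++\bar c\,(\lambda-p)_+ .\tag{7}
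$$

We bound the three sums in turn. For the last two, we use the fact that every $x\in[0,1]$ satisfies

$$
x\le3\omega\delta^*+\sum_{\delta\ge\delta^*}3\omega\delta\;\mathbb I(x\ge3\omega\delta).\tag{8}
$$

*First term.* Suppose that $W$ consists of $K_0$ cells. Then

$$
1\le K_0\le\delta_0^2\,\Gamma_{P_0}(\delta_0^{-2})\le b\delta_0^2 .
$$

By Lemma 1(i), Lemma 3(iii) and the Cauchy–Schwarz inequality, the regular run contributes at most

$$
2\omega\big(\delta_0b+2\sqrt{\Lambda K_0b}\big)+3\sqrt{\ell b}=O(\Lambda b\delta_0)=O(\Lambda^2\Phi).
$$

By the same lemmas, an audit with tolerance $\delta$ contributes $O(\Lambda^{3/2}/\delta)$. Once drawn, it is carried out with probability at most $R\delta/b$. There are at most $b$ rounds, so the audits contribute $O(\Lambda^{3/2}R)$ in expectation.

*Second term.* A selection with $\mu_i-pc_i\ge3\omega\delta$ is promising for the valid pair $(P^\delta,\delta)$. By Lemma 3(ii), each cell $Q\in P^\delta$ receives at most $\min\{\tau(Q),m_\delta\}$ such selections. By (6), there are at most $6\Lambda\Phi/\delta$ in total. So (8) bounds the second sum by

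$$
3\omega\delta^*b+\ell\cdot18\omega\Lambda\Phi=O(\Lambda^{3/2}\ell\Phi).
$$

*Third term.* For a tolerance $\delta$, call a round *$\delta$-underpriced* if $\delta\ge\delta^*$ and $\lambda-p\ge3\omega\delta$. This is determined before the random draws of the round.

In such a round, call a cell of $P^\delta$ *rich* if it contains more than $m_\delta$ good slots of $W$. By (6), the other cells contain at most $b/(16\bar c)$ of these slots. By (5), the rich cells contain at least $b/(8\bar c)$. Hence

$$
\sum_{Q\text{ rich}}\min\{\tau(Q),B\}\ge b/(8\bar c).
$$

Call the round a *hit* if it draws the pair $(P^\delta,\delta)$, a rich cell, and heads. Its conditional probability of being a hit is at least

$$
\frac1{J\ell}\cdot\frac{b}{8\bar cR\Phi}\cdot\frac{R\delta}b=\frac{\delta}{8\bar cJ\ell\Phi}.\tag{9}
$$

On $\mathcal E$, a hit is the last round of the epoch. To see this, note that every good slot has $\mu_i-pc_i\ge(\lambda-p)c_i\ge3\omega\delta$, so its worker is promising throughout the round. At least $m_\delta$ good slots of $W$ remain in the drawn cell after the regular selection, and the audit cannot fail. Unless the epoch ends earlier, the audit therefore makes $m_\delta$ promising selections, and Lemma 3(ii) applies.

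The expected number of hits is thus at most $1+B\cdot B^{-3}\le2$. By (9), the expected number of $\delta$-underpriced rounds is at most $16\bar cJ\ell\Phi/\delta$. Given the past, the expected number of selections in a round is at most

$$
1+\max_{\delta'\ge R/b}\frac{R\delta'}b\,m_{\delta'}\le7\Lambda .
$$

By (8), the expectation of the third sum is therefore

$$
O(\omega\delta^*b)+O(\ell\cdot\omega\Lambda J\ell\Phi)=O(J\Lambda^{3/2}\ell^2\Phi).
$$

Each epoch thus contributes $O(Jq^2\ell^4\Phi)$. There are at most $\ell$ phases, each with at most $J\ell$ epochs. This proves the regret bound.

To prove (4), first suppose that $\delta\ge\max\{\varepsilon(P),\sqrt{K/B}\}$. Then

$$
h(\delta)\le K/\delta+\Gamma_P(B)/R\le\sqrt{BK}+\min\{C,BK\}/R.
$$

For every other tolerance, $B\delta\le B\varepsilon(P)+\sqrt{BK}$. ∎

#### 4.2.4 Proof of Theorem 1(a)

We may assume that $B$ exceeds a constant depending on $\alpha,L,M$. The Taylor polynomial of $f$ of degree $\lceil\alpha\rceil-1$ at the corner of a cube is then a linear function of the features, with coefficient norm at most $q\max\{1,L\}\le B$. Hence $\varepsilon(P_j)\le L'\delta_j$ for some $L'=L'(\alpha,L,M)\ge1$.

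Given a tolerance $\delta$, take the least $j$ with $L'\delta_j\le\delta$. Then $\delta_j\le\delta\le2^\alpha L'\delta_j$, and $P_j$ is one of the grid layouts. Since $\Gamma_j$ is nondecreasing,

$$
\min\{B\delta,h(\delta)\}\le2^\alpha L'\min\Big\{B\delta_j,\ \delta_j\Gamma_j(\delta_j^{-2})+\frac{\Gamma_j(B)}R\Big\}\le2^\alpha L'\big(\mathsf L(\alpha)+\mathsf S_R(\alpha)\big).
$$

Both $J$ and $q$ are polylogarithmic in $B$, so Theorem 2 gives the claim. ∎

#### 4.2.5 Proof of Theorem 1(b) and (c)

Let $j_0$ be the least integer with $9\cdot2^{-j_0}\le\rho$. Refining a partition cannot decrease its truncated capacity. Thus the terms of (2) with $j<j_0$ are at most a constant times those with $j=j_0$, and it suffices to treat each $j\ge j_0$.

**The instances.** Give each cell $Q\in P_j$ the weight $\min\{\tau(Q),n\}$, where $n$ is chosen below. The *site* of a cell is the open cube with the same center and three times the side.

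Every site is at distance at least $\rho/3$ from one of the two separated sets of workers. So one of these sets, say $A$, is this far from sites carrying at least half of the total weight. Among those sites, keep the heaviest residue class of grid coordinates modulo $3$. We obtain cells $Q_1,Q_2,\dots$ with disjoint sites and total weight at least $\Gamma_j(n)/(2\cdot3^M)$.

Let $\psi$ be a smooth $[0,1]$-valued function that equals $1$ on the contexts of $A$ and vanishes at distance at least $\rho/3$ from them. Mollifying an indicator gives such a function, with each derivative bounded in terms of its order, $\rho$ and $M$. Let $\psi_k$ be a rescaled copy of a fixed smooth $[0,1]$-valued bump that equals $1$ on the cube of $Q_k$ and vanishes outside its site. We use Bernoulli rewards with mean

$$
f=\frac12+\frac\Delta2\psi+\Delta\sum_ka_k\psi_k,\qquad a_k\in[0,1],\quad0<\Delta\le\gamma\delta_j .\tag{10}
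$$

The derivatives of order $t$ of the last term are $O(\gamma2^{j(t-\alpha)})$. Interpolating between orders $\lceil\alpha\rceil-1$ and $\lceil\alpha\rceil$ shows that $f\in\mathcal H(\alpha,L)$ for a small enough constant $\gamma\le1/32$. We also take $\gamma$ small enough that the function $f_0$ with all $a_k=0$ lies in $\mathcal H(\alpha',L)$ for every $\alpha'\le\bar\alpha$.

Put $\lambda_0=(1+\Delta)/2$. Workers in $A$ have ability $\lambda_0$ and can absorb the budget. Workers outside the sites have ability at most $\lambda_0$.

We need one change-of-measure inequality. Suppose that instances $0$ and $1$ differ only on some sites where instance $0$ has $a_k=0$, and let $T$ count the selections in those sites. Each such selection contributes at most $4\Delta^2$ to the Kullback–Leibler divergence, so $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le4\Delta^2\,\mathbb E_0T$. The densities of the two histories satisfy $g_1\le2g_0+2(\sqrt{g_1}-\sqrt{g_0})^2$, and $\int(\sqrt{g_1}-\sqrt{g_0})^2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$. Hence, for every $y>0$,

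$$
\mathbb E_1\min\{T,y\}\le(2+8y\Delta^2)\,\mathbb E_0T.\tag{11}
$$

**The learning cost.** Take $n=\delta_j^{-2}$ and $\Delta=\gamma\delta_j$. A site may hold far more capacity than its central cell, so we first adjust the height of each bump.

Let $F_k(v)$ be the capacity of $\{i:\psi_k(\phi_i)\ge v\}$, truncated at $B$. Divide $[1/2,1]$ into $d=\lceil\log_2B\rceil$ equal intervals. Since $1\le F_k(1)\le F_k(1/2)\le B$, the left end $v_k$ of some interval satisfies

$$
F_k(v_k)\le2n_k,\qquad\text{where }n_k=F_k\big(v_k+\tfrac1{2d}\big)\ge\min\{\tau(Q_k),B\}.
$$

Set $a_k=\xi_k/(2v_k)$, where the $\xi_k$ are independent Bernoulli variables with means $\pi_k=1/(3+16n_k\Delta^2)$. Let $T_k$ count the selections in site $k$. We measure revenue relative to $\lambda_0$ per selection.

- If $\xi_k=0$, site $k$ loses $\Delta T_k/2$.
- If $\xi_k=1$, only workers with $\psi_k(\phi_i)>v_k$ exceed $\lambda_0$, so site $k$ gains at most $(\Delta/2)\min\{T_k,2n_k\}$.

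Apply (11) conditionally on the other $\xi$'s. The expected net gain of site $k$ is at most

$$
\frac\Delta2\Big[\pi_k(2+16n_k\Delta^2)-(1-\pi_k)\Big]\,\mathbb E[T_k\mid\xi_k=0]=0 .
$$

So the algorithm's expected revenue is at most $\lambda_0B$.

On the other hand, if $\xi_k=1$, at least $n_k$ slots in site $k$ have ability at least $\lambda_0+\Delta/(4d)$. Put $X=\sum_k\xi_kn_k$. Filling the rest of the budget from $A$ gives

$$
\mathrm{OPT}\ge\lambda_0B+\frac\Delta{4d}\min\{B,X\}.
$$

Since $n_k\le B$, we have $\min\{B,X\}\ge B\big(1-\prod_k(1-\xi_kn_k/B)\big)$. By independence,

$$
\mathbb E\min\{B,X\}\ge B\big(1-e^{-\mathbb EX/B}\big)\ge\tfrac12\min\{B,\mathbb EX\}.
$$

Finally, $\pi_kn_k\ge\min\{\tau(Q_k),B,\delta_j^{-2}\}/19$. The average regret is therefore at least a constant times $\delta_j\min\{B,\Gamma_j(\delta_j^{-2})\}/d$. This proves the first inequality of (b).

**The search cost.** Take $n=B$, and let $w$ be the total weight of the chosen cells. Put $b_0=\min\{B,w\}$. Since $\Gamma_j(B)\ge B$, we have $b_0\ge B/(2\cdot3^M)$. Each weight is at most $B$, so we can greedily form

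$$
G=\max\{1,\lfloor w/(2B)\rfloor\}\ge w/(4B)
$$

disjoint groups of cells, each of capacity at least $b_0$.

Set $\Delta=\gamma\min\{\delta_j,G/R\}$, and let $R_0$ be the regret of $\mathcal A$ on $f_0$. Then $R_0\le\min\{R,\mathrm{Reg}_{\mathcal A}(\alpha)\}$. Under $f_0$, every selection in a site costs $\Delta/2$ in regret. So for some group, the number $T$ of selections in its sites satisfies $\mathbb E_0T\le2R_0/(\Delta G)$.

Let instance $1$ have $a_k=1$ on this group and $a_k=0$ elsewhere. By (11),

$$
\mathbb E_1\min\{T,b_0\}\le\frac{4R_0}\Delta+\frac{16b_0\Delta R}G\le\frac{4R_0}\Delta+\frac{b_0}2 .
$$

On instance $1$, we have $\mathrm{OPT}\ge\lambda_0B+\Delta b_0/2$. The sum of the selected abilities is at most $\min\{\mathrm{OPT},\lambda_0B+\Delta T/2\}$. Therefore

$$
\mathrm{Reg}_{\mathcal A}(\alpha)\ge\frac\Delta2\big(b_0-\mathbb E_1\min\{T,b_0\}\big)\ge\frac{\Delta b_0}4-2R_0 .
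$$

It follows that $\mathrm{Reg}_{\mathcal A}(\alpha)\ge\Delta b_0/12$, which is at least a constant times $\min\{B\delta_j,\Gamma_j(B)/R\}$. This proves (b).

For (c), take $R=\max\{1,\,2\inf_{\alpha'\le\bar\alpha}\mathrm{Reg}_{\mathcal A}(\alpha')\}$. Both inequalities of (b) then apply at every $\alpha\le\bar\alpha$. Moreover, $R\le\mathsf L(\alpha)+2\,\mathrm{Reg}_{\mathcal A}(\alpha)$, because $\mathsf L(\alpha)\ge1$. So each term in (a) is $\tilde O(\mathrm{Reg}_{\mathcal A}(\alpha))$. ∎

#### 4.2.6 Proof of Corollary 1

Every pool satisfies $\Gamma_j(n)\le\min\{C,2^{jM}n\}$. Substituting in (2) gives

$$
\mathsf L(\alpha)\le B^{\vartheta(\alpha)},\qquad\mathsf S_R(\alpha)\le\min\{C/R,\ BR^{-\alpha/(\alpha+M)}\}.\tag{12}
$$

This proves the first claim, and $R=\sqrt C$ proves the "if" part of the second.

A lattice pool is $1/2$-spread and has $\Gamma_j(n)=\min\{C,2^{jM}n\}$ whenever $2^{jM}\le N$. Choose $2^j$ just below $B^{1/(2\alpha+M)}$ for $\mathsf L$, and just below $R^{1/(\alpha+M)}$ for $\mathsf S_R$. This shows that (12) is tight up to constants for $1\le R\le B$.

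Now suppose that $\mathrm{Reg}_{\mathcal A}(\bar\alpha)=\tilde O(B^{\vartheta(\bar\alpha)})$ and $s>2\vartheta(\bar\alpha)$. By Theorem 1(b), the regret exponent at $\alpha<\bar\alpha$ is at least

$$
\min\Big\{s-\vartheta(\bar\alpha),\ 1-\frac{\alpha\,\vartheta(\bar\alpha)}{\alpha+M}\Big\}.
$$

The second entry exceeds $1-\alpha\vartheta(\alpha)/(\alpha+M)=\vartheta(\alpha)$, because $\vartheta$ is strictly decreasing. The first exceeds $\vartheta(\alpha)$ when $\alpha$ is close to $\bar\alpha$. ∎

### 4.3 Discussion

**Three regimes.** Consider a lattice pool and a requester who insists on the minimax rate at $\bar\alpha$. Up to logarithms, the best possible regret at $\alpha<\bar\alpha$ is as follows.

| Total capacity | Regret at $\alpha$ |
|---|---|
| $C\le B^{\vartheta(\bar\alpha)+\vartheta(\alpha)}$ | $B^{\vartheta(\alpha)}$, as if $\alpha$ were known |
| between the two thresholds | $C\,B^{-\vartheta(\bar\alpha)}$ |
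| $C\ge B^{1+M\vartheta(\bar\alpha)/(\alpha+M)}$ | $B^{1-\alpha\vartheta(\bar\alpha)/(\alpha+M)}$, as with unlimited capacities [4] |

For scale, the main synthetic experiment of [1] has $M=2$, $C\approx3\times10^6$ and $B\ge4\times10^4$. It therefore satisfies $C\le B^{3/2}$, the condition for free adaptation over $\alpha\le1$.

**The rate stated for CAWS.** The bound $O(B^{M/(\alpha+M)}\ln B)$ in [1] treats the inverse square of a minimum gap between hypercubes as a constant. Since $M/(\alpha+M)<\vartheta(\alpha)$, Theorem 1(b) shows that no algorithm attains that rate uniformly over the Hölder class.

**Other models.** Theorem 2 allows any layouts. Adding grids on subsets of the coordinates gives adaptation to irrelevant context dimensions, at the price of a larger $J$. Adding the partition into single workers, whose misfit is zero, gives a guarantee when the Hölder condition fails.

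**Limits.** Pool-by-pool optimality is proved for equal costs. With unequal costs, the upper bound still holds, but particular pools may be easier than (2) indicates. We have not optimized the logarithmic factors and make no claim about empirical performance.

## 5 Related Work

Budget-limited selection of workers with bounded capacities was studied without context in [5], [6]. Context-aware selection appears in [7], and [1] combines it with a total budget and capacities. The closest theoretical work is Gaucher's [2]. For uniformly distributed single-pull arms and a budget proportional to their number, it obtains regret $\tilde O(B^{M/(M+2)})$ under Lipschitz-type and margin conditions, with a grid tuned to them. We make no margin assumption and do not recover that faster rate.

For unlimited capacities, the minimax rate with known smoothness goes back to Kleinberg [8]. The cost of adaptation was established in [3], [4], where [4] needs smoothness only around a maximizer. Liu et al. [9] treat higher smoothness through local linear bandits. Our search lower bound adapts the hidden-bump argument of [3] to groups of cells that can absorb the budget.

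The trade-off between $R$ and $C/R$ is related to the one for bandits with many best arms [10] and to quantile-type benchmarks [11]. There, a good arm can be used for the remaining horizon once it is found. Here, it may be exhausted at once, and a finding serves to refute a model.

For contextual bandits, smoothness adaptation at margin-dependent rates is impossible in general and has been obtained under self-similarity [12], [13]. Model selection over general classes is also impossible [14]. ACWS needs no self-similarity and relies on the models being local.

Several ingredients come from earlier work. Testing a model and upgrading it after a refutation is used in [15]. Randomly scheduled checks at many scales were developed for non-stationary bandits [16], and Wei and Luo [17] use them to challenge an optimistic algorithm. Our audits carry that idea from time to the pool of workers, with cells drawn according to truncated capacity. Storing only uncertain samples follows [18], and the telescoping losses of Sec. 4.2.1 are a form of compensated coupling [19].

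## 6 Conclusion and Future Work

We have determined the price of unknown smoothness in budget-limited worker selection. One quantity governs it: the capacity of the pool, truncated cell by cell. Truncation at the sample size needed to assess a cell gives the cost of learning. Truncation at the budget gives the cost of searching for overlooked workers. ACWS attains both, and on spread equal-cost pools no algorithm improves on its trade-off by more than polylogarithmic factors.

It remains open to find the pool-by-pool trade-off under unequal costs or margin conditions. Another open direction is the setting with time-varying contexts raised in [1].

## Appendix: Proof of Lemma 1

(i) Let $V_0=B^{-2}I$. There are at most $B$ selections, so

$$
\ln(\det V/\det V_0)\le q\ln(1+B^3)\le\Lambda/2 .
$$

A selection with $\sigma(i)\ge a\ge\delta$ is stored, and it multiplies $\det V$ by at least $1+a^2\ge e^{a^2/2}$. So there are at most $\Lambda/a^2$ such selections.

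Consequently, among any $n$ selections in the cell, the $k$-th largest value of $\min\{\sigma(i),1\}$ is at most $\max\{\delta,\sqrt{\Lambda/k}\}$. Each confidence interval has width at most $2\omega\max\{\min\{\sigma(i),1\},\delta\}$. Summing over $k\le n$ proves (i).

(ii) We use Theorem 1 of [20]. Suppose that the vectors $z_t$ are predictable and the noises $\eta_t$ are conditionally centered and $1/2$-sub-Gaussian. Let $V=V_0+\sum z_tz_t^\top$. Then, with probability at least $1-\zeta$, at all times

$$
\Big\|\sum z_t\eta_t\Big\|_{V^{-1}}^2\le\frac14\ln\frac{\det V}{\det V_0}+\frac12\ln\frac1\zeta .
$$

This applies to the stored samples of an estimator with $\eta=r-\mu_i$, because storage is decided before the reward is seen. For $\zeta=e^{-\ell}$, the right side is at most $\Lambda$.

For a valid pair and one of its cells, write $\mu_i=\langle\theta,z_i\rangle+e_i$ with $|e_i|\le\delta$ and $\|\theta\|\le B$. Then

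$$
\hat\theta-\theta=V^{-1}\Big(\sum z\eta+\sum ze-B^{-2}\theta\Big).
$$

We bound the $V^{-1}$-norms of the three vectors in parentheses. The first is at most $\sqrt\Lambda$ by the cited theorem. The second is at most $(\sum e^2)^{1/2}\le\sqrt\Lambda$, because $V\succeq\sum zz^\top$ and at most $\Lambda/\delta^2$ samples are stored. The third is at most $\|\theta\|/B\le1$. Hence

$$
|\langle\hat\theta,z_i\rangle-\mu_i|\le3\sqrt\Lambda\,\sigma(i)+\delta\le\omega\max\{\sigma(i),\delta\}.
$$

For an estimator with no stored sample, this holds deterministically. Every other estimator is identified by its pair and the time of its first stored sample. We apply the theorem conditionally on the history before that reward, so the union bound has at most $JB^2$ terms, regardless of $N$.

Likewise, a run is identified by the time of its first selection, and a sequence of bets by its pair and the time of its first bet. This gives at most $2JB^2$ sequences. Membership in each is decided before the reward is seen. By the Azuma–Hoeffding inequality, each of their at most $B$ partial sums violates the stated bound with probability at most $2e^{-2\ell}$.

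The total failure probability is at most $JB^2e^{-\ell}+4JB^3e^{-2\ell}\le B^{-3}$. ∎
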